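# An Upper Bound Theorem for the Local Minimizers of Nonnegative Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under restricted strong convexity, a nonnegative sparsity optimization (NSO) problem with $n$ variables and sparsity level $s$ has at most one local minimizer on each support of size $s$. We ask what fraction of these supports can carry one when the objective is a convex loss of $m<n$ linear measurements. We show that the worst-case fraction has a phase transition at the harmonic mean $m=2ns/(n+s)$. When the dimensions grow proportionally, it is exponentially small below this value and exponentially close to one above it. It equals one exactly when $m\ge 2s-1$. For $n\ge s^{3/2}$ and $m\le 2s$, it is $\exp(-\Theta((2s-m)^2/s))$ up to constant factors. The upper bound needs no randomness and no bound on any condition number.

**Keywords:** sparsity constrained optimization, nonnegativity, number of local minimizers, upper bound theorem, phase transition

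**Mathematics Subject Classification:** 90C26, 90C30, 52B05

## 1 Introduction

We study the number of local minimizers of the nonnegative sparsity optimization problem

$$\min\ f(x):=g(Ax),\qquad \text{s.t.}\quad \|x\|_0\le s,\quad x\ge 0. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ with $1\le s\le m<n$, and $g:\mathbb R^m\to\mathbb R$ is convex, continuously differentiable and bounded below. We assume throughout that $f$ is $s$-restricted strongly convex ($s$-RSC), that is, strongly convex on every coordinate subspace of dimension $s$. The basic example is $f(x)=\|Ax-b\|^2$ with $A$ being $s$-regular, meaning that any $s$ of its columns are independent.

Pan, Zhou, Xiu and Qi [12] analyzed NSO together with an iterative hard thresholding algorithm (IIHT). Their results divide the local minimizers into two kinds. Those with $\|x\|_0<s$ are global minimizers. Those with $\|x\|_0=s$, called *tight*, need not be. They also proved that there are finitely many local minimizers [12, Thm. 2.2(iii)], by showing that each coordinate subspace of dimension $s$ contains at most one. This gives the bound $\binom ns$.

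Without the sign constraint, the corresponding finiteness result for least squares is in Beck and Eldar [1], and Lämmel and Shikhman [10] relate the number of minimizers to the number of saddle points. In that setting, generic least squares data attain $\binom ns$ for every $m\ge s$. With the sign constraint, a support counts only if all its fitted coefficients are positive. Nonnegativity may therefore remove local minimizers.

To measure this effect, call $T\subseteq\{1,\dots,n\}$ *occupied* if it is the support of a tight local minimizer. Define

$$\pi(n,m,s):=\max_{A,g}\ \frac{\#\{\text{occupied sets}\}}{\binom ns},$$

where the maximum is over all instances of (1).

The case $m=s$ is classical. The tight local minimizers are then vertices of $\{x\ge0:Ax=y^*\}$, where $y^*$ minimizes $g$. McMullen's upper bound theorem [11] gives $\pi(n,s,s)\le 2^{1-s}+o(1)$ as $n\to\infty$. Wendel [17] and Wagner and Welzl [16] give probabilistic counterparts. Face counts also govern nonnegative recovery by linear programming, as shown by Donoho and Tanner [6], and the maximal Betti numbers of Čech complexes in fixed dimension, as shown by Edelsbrunner and Pach [7].

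For $m>s$, however, different supports have different fitted vectors $Ax$, and an occupied set need not span a face of the cone generated by the columns. We know of no earlier improvement on $\binom ns$ in this range. This raises three questions.

(Q1) How many measurements are needed before every support can be occupied?

(Q2) When does nonnegativity remove almost all supports, whatever the data and the loss?

(Q3) How quickly does the fraction decay?

Let $m^*:=2ns/(n+s)$ and $\Delta:=|m-m^*|$. Our answers are as follows.

(i) (for Q1) $\pi(n,m,s)=1$ if and only if $m\ge 2s-1$ (Theorem 2.1).

(ii) (for Q2) The transition occurs at $m^*$ (Theorems 3.1 and 4.1):

$$\pi\le C\exp\Big(-\frac{c\,\Delta^2}{s\log(2+s^2/(n\Delta))}\Big)\ \text{ if } m<m^*,\qquad \pi\ge 1-C\exp\Big(-\frac{c\,n\Delta^2}{s^2}\Big)\ \text{ if } m>m^*.$$

(iii) (for Q3) The first exponent is optimal up to a constant whenever $\Delta\ge s^2/n$. For $n\ge s^{3/2}$, the transition window has width of order $\sqrt s$ (Theorem 4.2 and Corollary 4.1).

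The upper bound combines two known devices. A packing argument from LP-type problems [3, 4, 8] shows that few local minimizers have many non-improving coordinates. Random deletion in the manner of Clarkson and Shor [5] turns the remaining ones into faces of a polytope.

Section 2 characterizes occupied sets and answers (Q1). Section 3 proves the upper bound, Section 4 constructs extremal examples, and Section 5 concludes. Table 1 lists our notation.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $a_j$ | The $j$th column of $A$ |
| $\mathbb R^T$, $\mathbb R^T_+$ | The vectors, and the nonnegative vectors, supported in $T$ |
| $\nabla_Tf$ | The entries of $\nabla f$ indexed by $T$ |
| $\mathcal T$ | The family of occupied sets |
| $\lambda_N$ | The number $s^2/(N+s)$, so that $m^*=2s-2\lambda_n$ |
| $c,\ C$ | Positive absolute constants, which may change from line to line |

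## 2 Characterizations of Occupied Supports

We first describe occupied sets and give a way to produce them. We then determine when all supports can be occupied.

### 2.1 Two basic facts

**Proposition 2.1** *The matrix $A$ is $s$-regular. A point $x\ge0$ with support $T$ of size $s$ is a local minimizer of (1) if and only if $\nabla_Tf(x)=0$. In that case it is the unique minimizer of $f$ on $\mathbb R^T$.*

**Proof** The function $f$ is constant along $\ker A$ and strongly convex on $\mathbb R^T$, so these subspaces meet only at $0$. Near $x$, the feasible set coincides with $\mathbb R^T$. The remaining claims follow from strong convexity. □

The next lemma lets us build examples from losses that are nonsmooth or take the value $+\infty$. For a closed proper convex function $g_0$ on $\mathbb R^m$, we say that $(A,g_0)$ *traps* an $s$-set $T$ if there are a compact set $D$ in the open positive orthant of $\mathbb R^T$, a point $\bar x\in D$ and a number $\gamma$ such that

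$$g_0(A\bar x)<\gamma<g_0(Ax)\qquad\text{for all }x\in\partial D.$$

The boundary is taken in $\mathbb R^T$.

**Lemma 2.1** *If $A$ is $s$-regular, there is a strongly convex $g$ with Lipschitz gradient for which every set trapped by $(A,g_0)$ is occupied.*

**Proof** The Moreau envelope $e_\eta(y):=\min_z\{g_0(z)+\|y-z\|^2/(2\eta)\}$ is convex, has Lipschitz gradient, and increases pointwise to $g_0$ as $\eta\downarrow0$ [14]. Put $g:=e_\eta+\eta\|\cdot\|^2$. Then $g$ is bounded below and $g(A\,\cdot)$ is $s$-RSC.

For a trapped $T$, the open sets $\{x:e_\eta(Ax)>\gamma\}$ increase as $\eta\downarrow0$ and cover the compact set $\partial D$. Hence $g(A\bar x)<\gamma<g(Ax)$ on $\partial D$ for all small $\eta$. The minimum over $D$ is then attained in its interior, so $T$ is occupied. One $\eta$ serves for all the finitely many $T$. □

### 2.2 When every support is occupied

Our main examples use the Vandermonde columns

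$$a_j=(1,t_j,\dots,t_j^{m-1})^\top \tag{2}$$

with distinct real nodes $t_j$. Any $m$ of them are independent. For $2p-1\le m$ and $y=(y_0,\dots,y_{m-1})$, let $H(y):=(y_{i+k})_{0\le i,k<p}$ and

$$h_p(y):=y_0-\log\det H(y),$$

with $h_p(y)=+\infty$ unless $H(y)$ is positive definite. This closed proper convex function is a penalized form of the $D$-optimality criterion for polynomial regression [9]. For $x\in\mathbb R^T_+$, the Cauchy–Binet formula gives

$$h_p(Ax)=\sum_{i\in T}x_i-\log\sum_{U\subseteq T,\ |U|=p}\ \prod_{i<j,\ i,j\in U}(t_i-t_j)^2\prod_{i\in U}x_i. \tag{3}$$

**Theorem 2.1** *We have $\pi(n,m,s)=1$ if and only if $m\ge2s-1$.*

**Proof** (If part) Take $p=s$. For $|T|=s$, formula (3) equals $\sum_{i\in T}(x_i-\log x_i)$ plus a constant. Thus every $T$ is trapped, and Lemma 2.1 applies.

(Only if part) Suppose that every $s$-set is occupied and $m\le2s-2$. Since $m<n$, there is $z\ne0$ with $Az=0$ and $\|z\|_0\le m+1\le 2s-1$. After replacing $z$ by $-z$ if necessary, the set $P:=\{i:z_i<0\}$ has at most $s-1$ elements.

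For $G\supseteq P$ with $|G|\le s$, let $x(G)$ be the unique minimizer of $f$ on $\{x\in\mathbb R^G:x_j\ge0\text{ for }j\notin P\}$. If $|G|=s$, then $x(G)$ has support $G$, by Proposition 2.1.

Let $\mathcal G:=\{G\supseteq P:|G|\le s-1\}$. For $x=x(G)$ with $G\in\mathcal G$, put

$$U:=P\cup\operatorname{supp}(x),\qquad V:=\{j\notin U:\nabla_jf(x)\ge0\}.$$

The optimality conditions give $\nabla_Uf(x)=0$. They also show that a set $G'\supseteq P$ of size at most $s$ satisfies $x(G')=x$ exactly when $U\subseteq G'\subseteq U\cup V$. No such $G'$ has size $s$, so $|U\cup V|\le s-1$. Hence $\mathcal G$ is partitioned into Boolean intervals $[U,U\cup V]$.

An interval with $V\neq\emptyset$ contains equally many sets of even and odd size. On the other hand,

$$\Big|\sum_{G\in\mathcal G}(-1)^{|G|}\Big|=\binom{n-|P|-1}{s-|P|-1}\ne0 .$$

So some interval has $V=\emptyset$. At its point $x$, we have $\nabla_jf(x)<0$ and $z_j\ge0$ for all $j\notin U$. Moreover,

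$$0=\langle\nabla g(Ax),Az\rangle=\sum_{j\notin U}\nabla_jf(x)\,z_j .$$

Thus $z$ is supported in $U$, which contradicts $s$-regularity. □

Two comments relate this theorem to [12].

(R1) For $m\ge2s$, the example above is $2s$-RSC and has Lipschitz gradient. The assumptions of [12, Thm. 3.2] therefore allow $\binom ns$ local minimizers, even with the smallest possible number $m=2s$ of measurements.

(R2) At tight points, the $\alpha$-, B- and C-stationarity of [12] all reduce to $\nabla_Tf(x)=0$, since $\alpha>0$ may be arbitrarily small. Our counts apply to all three. When $f$ is $2s$-restricted strongly smooth, they also bound the number of non-global points at which IIHT can accumulate [12, Thm. 3.1].

## 3 An Upper Bound and Its Analysis

### 3.1 Counting faces

We use the upper bound theorem [11] in the following form: *the convex hull of $N$ points affinely spanning $\mathbb R^m$ has no more $k$-dimensional faces than the cyclic polytope $\operatorname{conv}\{(j,j^2,\dots,j^m):j\in[N]\}$.* The three lemmas of this subsection put this classical result in a probabilistic form.

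Split $T\subseteq[N]$ into maximal runs of consecutive integers, of lengths $r_1,r_2,\dots$, and let $\mu(T):=\sum_i\lfloor r_i/2\rfloor$. An $s$-set has $s-2\mu(T)$ runs of odd length. Write $\mu_N$ for $\mu(T)$ when $T$ is a uniformly random $s$-subset of $[N]$. The first lemma is a version of Shephard's criterion [15].

**Lemma 3.1** *Let $|T|=s<N$. The least degree of a polynomial that vanishes on $T$ and is positive on $[N]\setminus T$ lies between $2s-2\mu(T)-2$ and $2s-2\mu(T)$.*

**Proof** Between two points where it is positive, a polynomial has an even number of roots, counted with multiplicity. Hence every odd run containing neither $1$ nor $N$ forces an extra root. This gives the lower bound.

For the upper bound, take the monic polynomial whose roots are the elements of $T$ and the points $i+\frac12$, where $i$ ends an odd run. □

Given vectors $(v_j)_{j\in G}$, call $T\subseteq G$ *exposed in $G$* if $(v_j)_{j\in T}$ is independent and some linear functional is zero on these vectors and positive on all the others.

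**Lemma 3.2** *Among any $N\ge s$ vectors in $\mathbb R^{m+1}$, the fraction of $s$-subsets that are exposed is at most $\mathbb P(\mu_N\ge s-m/2-1)$.*

**Proof** Each run is followed by a nonmember in $[N+1]$, so $2s-2\mu_N\le N+1$. The stated probability is therefore one when $N\le m+1$.

Let $N>m+1$, and suppose that some $s$-set is exposed. By independence, its functional can be perturbed to be positive on all $N$ vectors. Exposed sets remain exposed under small perturbations and positive rescalings of the vectors. We may thus assume that the vectors are points in general position in an affine hyperplane missing the origin.

Distinct exposed sets now span distinct $(s-1)$-dimensional faces of their convex hull. By the upper bound theorem, their number is at most that of the cyclic polytope. By Lemma 3.1, the vertex set $T$ of each such face of the cyclic polytope satisfies $2s-2\mu(T)-2\le m$. □

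**Lemma 3.3** *For $N\ge s$ and $u>0$,*

$$\mathbb P(|\mu_N-\lambda_N|\ge u)\le2\exp\Big(-\frac{u^2}{8(\lambda_N+u)}\Big).$$

**Proof** The claim is immediate if $u<4$ or $N=s$. Assume otherwise, and write $M:=N-s$ and $\lambda:=\lambda_N$.

A subset is determined by the lengths of its $M+1$ possibly empty runs. Choosing the odd runs and then distributing $k$ pairs shows that the number of subsets with $\mu=k$ is $b_k=\binom{M+1}{s-2k}\binom{M+k}{k}$. When $b_k>0$,

$$\frac{(k+1)b_{k+1}}{b_k}=\frac{(s-2k)(s-2k-1)(M+k+1)}{(M-s+2k+2)(M-s+2k+3)}. \tag{4}$$

The function

$$R(t):=\frac{(s-2t)^2(M+t)}{(M-s+2t)^2}$$

decreases on $\{t\ge0:(s-M)/2<t\le s/2\}$. This set contains $\lambda$, and substitution gives $R(\lambda)=\lambda$. Comparing factors, (4) is at most $R(k)\le\lambda$ for $\lambda\le k\le s/2$. It is at least $R(k+\frac32)\ge\lambda$ for $k\le\lambda-\frac32$. Summing these inequalities over the tails yields

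$$\mathbb P(\mu_N\ge k+1)\le\frac{\lambda}{k+1}\,\mathbb P(\mu_N\ge k)\qquad(k\ge\lambda),$$

$$\mathbb P(\mu_N\le k-1)\le\frac k\lambda\,\mathbb P(\mu_N\le k)\qquad(1\le k\le\lambda-\tfrac12).$$

The lower tail is empty if $u>\lambda$. On each relevant side of $\lambda$, at least $u/4$ integers $k$ satisfy $u/2\le|k-\lambda|<u$. Each contributes a factor of at most $1-u/(2(\lambda+u))$, and the claim follows. □

### 3.2 Counting local minimizers

Fix an instance of (1). To remove ties, we pass to

$$\tilde f(x):=g(Ax)+\eta\|Ax\|^2+\langle\xi,x\rangle .$$

Here $\eta>0$ and $\xi\in\mathbb R^n$ are small, and $\xi$ is orthogonal to no nonzero vector of minimal support in $\ker A$. Such a choice is possible because these vectors lie on finitely many lines.

Each tight local minimizer strictly minimizes $f$ on a small ball in the open orthant of its support. So for small $\eta$ and $\xi$, every $T\in\mathcal T$ is the support of a point $x^T\ge0$ with $\nabla_T\tilde f(x^T)=0$. Define its non-improving coordinates and their number by

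$$I(T):=\{j\notin T:\nabla_j\tilde f(x^T)\ge0\},\qquad \nu_T:=|I(T)|.$$

The next lemma uses the disjointness of the intervals $[T,T\cup I(T)]$, which is familiar from nondegenerate LP-type problems [3, 4, 8].

**Lemma 3.4** *We have $\displaystyle\sum_{T\in\mathcal T}\Big(1+\frac{s}{2n}\Big)^{\nu_T}\le2\binom ns$.*

**Proof** We first show that $\tilde f$ has at most one minimizer on any $\mathbb R^G_+$. Suppose that $x\ne x'$ are both minimizers. Strict convexity of $g+\eta\|\cdot\|^2$ gives $Ax=Ax'$, and hence $\langle\xi,x'-x\rangle=0$.

Every nonzero vector of a subspace is a sum of minimal-support vectors of that subspace whose nonzero entries agree with it in sign [13]. Write $x'-x=\sum_lz^l$ in this way in $\ker A$. Each $x+z^l$ belongs to $\mathbb R^G_+$, so $\langle\xi,z^l\rangle\ge0$. These numbers sum to zero, so they all vanish, contrary to the choice of $\xi$.

If $T\subseteq G\subseteq T\cup I(T)$, then $x^T$ satisfies the optimality conditions on $\mathbb R^G_+$. Thus $G$ determines $T$. Counting the sets $G$ of size $s+k$ gives

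$$\sum_{T\in\mathcal T}\binom{\nu_T}{k}\le\binom n{s+k}\le\binom ns\Big(\frac ns\Big)^k .$$

Multiply by $(s/(2n))^k$ and sum over $k\ge0$. □

We can now prove the main result.

**Theorem 3.1** *If $m<m^*$, then*

$$\pi(n,m,s)\le C\exp\Big(-\frac{c\,\Delta^2}{s\log\big(2+s^2/(n\Delta)\big)}\Big). \tag{5}$$

**Proof** Put $\lambda:=\lambda_n$, $q:=\Delta/2$ and $h:=s-m/2$. Then $h=\lambda+q\le s/2$. We may assume $q\ge4$, since otherwise (5) holds for a large enough $C$.

*Step 1: random deletion.* Define real numbers $N_0$ and $N_1$ by

$$\frac{s^2}{N_0+s}=\lambda+\frac q4,\qquad \frac{s^2}{N_1+s}=\lambda+\frac q2 .$$

Then $s<N_1<N_0<n$. Let

$$\tau:=\frac{n-N_0}{n-s}=\frac{n+s}{n-s}\cdot\frac{q}{4\lambda+q}\in(0,1).$$

In particular, $\tau\ge e^{-b}$ for $b:=\log(1+4\lambda/q)$.

Choose an $s$-set $T\subseteq[n]$ uniformly at random. Form $G\supseteq T$ by deleting each index outside $T$ independently with probability $\tau$. Then $N:=|G|$ has mean $N_0$, and $N-s$ is binomial. Given $G$, the set $T$ is uniform among its $s$-subsets.

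Consider the vectors $v_j:=(a_j,\xi_j)\in\mathbb R^{m+1}$. For $T\in\mathcal T$,

$$-\nabla_j\tilde f(x^T)=-\big\langle v_j,\ (\nabla g(Ax^T)+2\eta Ax^T,\ 1)\big\rangle .$$

This linear functional of $v_j$ is zero on $T$ and positive outside $T\cup I(T)$. The vectors indexed by $T$ are independent by Proposition 2.1. So $T$ is exposed in $G$ whenever all of $I(T)$ is deleted, which has probability $\tau^{\nu_T}$. Lemma 3.2 gives

$$\binom ns^{-1}\sum_{T\in\mathcal T}e^{-b\nu_T}\le\mathbb P(N<N_1)+\max_{N_1\le N'\le n}\mathbb P(\mu_{N'}\ge h-1). \tag{6}$$

*Step 2: both terms are small.* We have $N_0-N_1\ge s^2q/(4h^2)$ and $N_0\le4s^2/h$. The binomial Chernoff bound [2] and $h\le s/2$ yield

$$\mathbb P(N<N_1)\le\exp\Big(-\frac{(N_0-N_1)^2}{2N_0}\Big)\le\exp\Big(-\frac{q^2}{32h}\Big).$$

If $N'\ge N_1$, then $\lambda_{N'}+q/4\le h-q/4\le h-1$. Lemma 3.3 with $u=q/4$ bounds the second term of (6) by $2\exp(-q^2/(128h))$. Therefore

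$$\binom ns^{-1}\sum_{T\in\mathcal T}e^{-b\nu_T}\le3\exp\Big(-\frac{q^2}{128h}\Big). \tag{7}$$

*Step 3: combining the two estimates.* Let $a:=\lambda/(3s)$. Since $a\le s/(3n)\le\log(1+s/(2n))$, Lemma 3.4 gives

$$\binom ns^{-1}\sum_{T\in\mathcal T}e^{a\nu_T}\le2. \tag{8}$$

For $\theta:=a/(a+b)$ we have $1=(e^{a\nu_T})^{1-\theta}(e^{-b\nu_T})^{\theta}$. Hölder's inequality, (7) and (8) imply

$$|\mathcal T|\Big/\binom ns\le3\exp\Big(-\frac{\theta q^2}{128h}\Big).$$

Finally, $b\le4\lambda/q$ and $\lambda\le s^2/n$, so

$$\frac h\theta=h+3s\Big(1+\frac q\lambda\Big)b\le\frac s2+3s(b+4)\le Cs\log\Big(2+\frac{s^2}{n\Delta}\Big).$$

This proves (5). □

## 4 Extremal Examples

We give two constructions. The first shows that the threshold $m^*$ cannot be raised, and the second matches the exponent in (5). All the resulting losses are strongly convex with Lipschitz gradient.

### 4.1 Above the harmonic mean

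**Theorem 4.1** *If $m>m^*$, then $\pi(n,m,s)\ge1-C\exp(-c\,n\Delta^2/s^2)$.*

**Proof** By Theorem 2.1 we may assume $m\le2s-2$. Then $\lambda_n>1$ and $\Delta\le2\lambda_n$. Since $n/s^2\le1/\lambda_n<1$, we may also assume $\Delta\ge2$.

Use (2) with $t_j=j$, and the closed proper convex function

$$g_0(y):=\inf\{\|z-\mathbf 1\|^2: z\in\mathbb R^n_+,\ Az=y\},$$

where $\mathbf 1$ is the all-ones vector. Suppose that $2s-2\mu(T)\le m-1$. By Lemma 3.1, some linear functional vanishes on the columns in $T$ and is positive on the others.

If $x\in\mathbb R^T_+$, $z\ge0$ and $Az=Ax$, this functional shows that $z$ is supported in $T$. Hence $z=x$. Thus $g_0(Ax)=\|x-\mathbf 1\|^2$ on $\mathbb R^T_+$, and $T$ is trapped. By Lemma 2.1,

$$1-\pi(n,m,s)\le\mathbb P\Big(\mu_n<\lambda_n-\frac{\Delta-1}2\Big).$$

Apply Lemma 3.3 with $u=(\Delta-1)/2$, noting that $\Delta/4\le u\le\lambda_n\le s^2/n$. □

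### 4.2 Clustered nodes

To obtain more occupied sets, we group the nodes in (2) into small clusters. Given a labeling $\beta:[n]\to[K]$, put $t_j:=\beta(j)+\omega j$ with $0<\omega<1/n$.

**Lemma 4.1** *Let $p\le s$ and $2p-1\le m$. Suppose that an $s$-set $T$ uses fewer than $p$ labels, and uses no label more than twice. Then $(A,h_p)$ traps $T$ for all small $\omega$.*

**Proof** The labels split $T$ into $k<p$ classes, of which $s-k$ are pairs and the others are singletons. Put $\ell:=p-k$, so that $1\le\ell\le s-k$.

A $p$-subset of $T$ contains at least $\ell$ pairs, with equality exactly when it meets every class. Each pair contributes a factor $\omega^2$ in (3). Therefore $\omega^{-2\ell}\det H(Ax)$ converges coefficientwise, as $\omega\to0$, to

$$\Phi(x)=\Big(\prod_{\text{singletons }i}x_i\Big)\sum_{J}\kappa_J\prod_{\{i,j\}\in J}x_ix_j\prod_{\text{pairs }\{i,j\}\notin J}(x_i+x_j).$$

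Here $J$ ranges over the sets of $\ell$ pairs, and $\kappa_J>0$. The factors $x_i+x_j$ arise because the limiting distance between nodes in different classes depends only on their labels.

The function $F(x):=\sum_ix_i-\log\Phi(x)$ is lower semicontinuous and coercive on $\mathbb R^T_+$. Its minimizers form a nonempty compact set. At a minimizer we have $\Phi>0$. So all singleton coordinates and all pair sums are positive, and at least $\ell$ pairs have a positive product.

Suppose that some pair has $x_ix_j=0$ at a minimizer, and replace both entries by their mean. This preserves $\sum_ix_i$ and decreases no term of $\Phi$. It strictly increases a term whose $J$ consists of this pair and $\ell-1$ pairs with positive product. This contradicts minimality.

Hence all minimizers lie in the open orthant. Take a compact neighborhood $D$ of them inside that orthant. On $D$, the functions $h_p(Ax)+2\ell\log\omega$ converge uniformly to $F$, whose minimum over $\partial D$ exceeds its minimum over $D$. So $T$ is trapped for all small $\omega$. □

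**Theorem 4.2** *Let $m\le2s-2$. For every $w$ with $\max\{64,\,8(2s-m)\}\le w\le s/8$,*

$$\pi(n,m,s)\ge\Big(1-\frac{64}w\Big)\exp\Big(-\frac{32w^2}s\Big). \tag{9}$$

*Moreover, whether or not such a $w$ exists,*

$$\pi(n,m,s)\ge\tfrac12\exp\big(-C(2s-m)^2/s\big). \tag{10}$$

**Proof** Take $p:=\lfloor(m+1)/2\rfloor$ and $K:=\lfloor s(s-1)/w\rfloor$. Then $K\ge s$, and $v:=s(s-1)/K$ lies in $[w,2w]$. Choose the labels $\beta(j)$ independently and uniformly. By averaging and Lemmas 2.1 and 4.1, $\pi$ is at least the probability that a fixed $s$-set $T$ satisfies the hypothesis of Lemma 4.1.

Let $s-Y$ be the number of labels used by $T$. Then

$$\mathbb EY=\sum_{i=0}^{s-1}\big(1-(1-1/K)^i\big)\in[v/4,\ v/2].$$

Let $Y_i$ be the corresponding quantity for $T\setminus\{i\}$. Then $Y-Y_i$ is the indicator that $i$ shares its label. The Efron–Stein inequality [2] gives $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2\le v$. By Chebyshev's inequality, with probability at least $1-64/w$,

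$$2s-m\le v/8<Y\le2w\le s/4 .$$

On this event, $T$ uses $s-Y<m-s\le p$ labels.

Given $Y=d$, the labels induce a uniformly random partition of $T$ into $s-d$ classes. Each such partition is determined by a spanning forest with $d$ edges, so there are at most $s^{2d}/(2^dd!)$ of them. Exactly $s!/((s-2d)!\,2^dd!)$ have only singletons and pairs. For $d\le 2w\le s/4$, the conditional probability of this is at least

$$(1-2d/s)^{2d}\ge e^{-8d^2/s}\ge e^{-32w^2/s}.$$

This proves (9).

If $2s-m\le s/512$, take $w=64(2s-m)$ to obtain (10). Otherwise it suffices to prove $\pi\ge2^{-s}$, which follows by sign symmetry as in [17]. Take $f(x)=\|Ax-b\|^2$ with generic data, so that no least squares coefficient on any $s$-set vanishes. After the columns are multiplied by independent uniform signs, each $s$-set is occupied with probability $2^{-s}$. □

### 4.3 The phase transition

**Corollary 4.1** *The following hold.*

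*(i) Let $n\to\infty$ with $s/n\to\rho\in(0,1)$ and $m/n\to\delta$. Then $\pi\to0$ if $\delta<2\rho/(1+\rho)$, and $\pi\to1$ if $\delta>2\rho/(1+\rho)$. In both cases the convergence is exponentially fast in $n$.*

*(ii) If $m\le m^*-s^2/n$, then $\tfrac12e^{-C\Delta^2/s}\le\pi\le Ce^{-c\Delta^2/s}$.*

*(iii) If $n\ge s^{3/2}$ and $m\le2s$, then*

$$\tfrac12e^{-C(2s-m)^2/s}\le\pi(n,m,s)\le Ce^{-c(2s-m)^2/s}.$$

*In this range, $\pi\to0$ if and only if $(2s-m)/\sqrt s\to\infty$, and $\pi\to1$ if $(2s-m)/\sqrt s\to0$.*

**Proof** Part (i) follows from Theorems 3.1 and 4.1. In (ii), the logarithm in (5) is at most $\log3$, and $2s-m=\Delta+2\lambda_n\le3\Delta$. So (5), (10) and Theorem 2.1 give both bounds.

In (iii), we have $\lambda_n\le s^2/n\le\sqrt s$. If $2s-m\ge4\sqrt s$, then $m^*-m\ge(2s-m)/2\ge s^2/n$, and (ii) gives the upper bound. Otherwise that bound is trivial for large $C$. The lower bound follows from (10) and Theorem 2.1. For the last claim, use Theorem 2.1 when $m\ge2s-1$, and otherwise (9) with $w\to\infty$, $w\ge8(2s-m)$ and $w=o(\sqrt s)$. □

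(R3) At the sampling ratio $m=n/4$ used in the compressed sensing experiments of [12], the transition is at $s=4m/7$. Above this proportion, all but an exponentially small fraction of the supports are unoccupied, for every instance of (1).

(R4) The classical rate $2^{-s}$ for $m=s$ fails after a single extra measurement. For even $s$ and $m=s+1$, apply Lemma 4.1 with $p=s/2+1$ and $K=s/2$ random labels. For every $n>m$, this gives

$$\pi(n,s+1,s)\ge\frac{s!}{2^{s/2}(s/2)^s}\ge\Big(\frac{\sqrt2}{e}\Big)^s>0.52^s .$$

## 5 Conclusion

We have turned the finiteness theorem of [12] into a quantitative count. For convex losses of $m$ linear measurements, nonnegativity eliminates almost all supports below the harmonic mean of $n$ and $s$, and it may eliminate almost none above that value. It may eliminate none at all precisely when $m\ge2s-1$.

Two questions remain open. First, our upper and lower exponents do not match when $m^*-m$ is positive and much smaller than $s^2/n$. Second, the upper bound covers least squares, but the examples near the threshold use nonquadratic losses. Least squares may therefore have a larger threshold of its own.
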